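\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cL}{\mathcal L}
\newcommand{\Fe}{F^{\mathrm{Env}}}
\newcommand{\Ft}{F^{\mathrm{Task}}}
\newcommand{\te}{\theta_{\mathrm{env}}}
\newcommand{\ts}{\theta_{\mathrm{tsk}}}
\newcommand{\Ke}{K_{\mathrm{env}}}
\newcommand{\Kt}{K_{\mathrm{tsk}}}
\newcommand{\Ue}{\Upsilon_{\mathrm{env}}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{A One-Step Proof of the General PAC-Bayes Bound for Meta-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A meta-learner uses several observed tasks to choose a hyperparameter for future ones. Its generalization gap has an environment-level part and a task-level part, which PAC-Bayes analyses usually bound separately. This paper treats the two at once. We prove the general bound of Rezazadeh (2022), with the same constants and in full generality, by one application of Jensen's inequality and one of Markov's inequality. We also give a direct proof of the single square-root bound of that work. Here each task is paired with the environment-level gap of the \emph{other} tasks, which produces one sum of independent variables. This removes the steps that were needed to combine the two levels, and it yields a strictly smaller bound.
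\end{abstract}

\section{Introduction}

Every learning algorithm relies on an \emph{inductive bias}. In \emph{meta-learning}, the bias is encoded in a hyperparameter and is estimated from $N$ related tasks with $M$ samples each \cite{baxter}. The loss on these samples may differ from the loss on a new task, because only finitely many tasks are seen and because each is seen through finitely many samples. The difference is the \emph{meta-generalization gap}.

Rezazadeh \cite[Theorem 3.1]{rez} proved a general PAC-Bayes bound in which each of the two effects is measured by an arbitrary convex function. Its principal application is a \emph{classic bound} with a single square root \cite[Theorem 5.2]{rez}. In this paper, we give simpler proofs of both results.

\paragraph*{Related Work}
For a single task, PAC-Bayes bounds originate with McAllester \cite{mcallester}. Versions for a general convex function appear in \cite{germain,begin,rivasplata}, and \cite{begin} organizes their proof as four successive inequalities. The central one is the change of measure inequality of Donsker and Varadhan.

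For meta-learning, the usual method runs this proof at each level and then combines the outcomes \cite{pentina,amit,rothfuss,rez}. The later bounds of \cite{zak24,zak25} are also obtained level by level. One-step derivations are known for information-theoretic bounds \cite{chen,hellstrom,wen}, whose complexity terms differ from those considered here. The only earlier proofs we know of the two theorems of \cite{rez} are the original ones, so we compare with those.

We borrow three ideas. Dividing an exponential by a likelihood ratio and using the convexity of $-\log$ is the textbook proof of the Donsker--Varadhan inequality. Random indices are common in information-theoretic bounds \cite{negrea,wen}. Writing a dependent statistic as an average of independent sums is due to Hoeffding \cite[Section 5]{hoeffding}, and was used for PAC-Bayes bounds in \cite{ralaivola}. We have not seen the particular pairing of tasks in Section~\ref{sec:new} elsewhere.

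\paragraph*{Contributions}
\begin{itemize}
\item We show that, for fixed data, the general bound is Jensen's inequality for one explicit convex function (Section~\ref{sec:general}). The proof invokes no change of measure lemma, no chain rule and no single-task bound. The original proof is already elementary, and the gain is that its separate steps collapse into one.
\item We prove a classic bound by a different method, based on leaving one task out (Section~\ref{sec:new}). It needs neither the general bound nor any inequality for merging the two levels, and it implies the classic bound of \cite{rez} (Section~\ref{sec:re}).
\end{itemize}

\section{Notations, Definitions and Methods}

All spaces are standard Borel and all maps are measurable. The loss is $\ell:\mathcal W\times\mathcal Z\to[0,\infty)$, and every averaged loss that appears in a statement is assumed finite. The Kullback--Leibler (KL) divergence is $D(Q\|P)=\E_Q\log(dQ/dP)$ if $Q\ll P$, and $+\infty$ otherwise. Convex functions take values in $(-\infty,+\infty]$, and are set to $+\infty$ outside their domain. The symbol $\E$ without a subscript averages over the tasks and their samples, which together we call the data.

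\subsection{Single-task learning}

Task $T_i$ provides $M$ independent samples $\mathbf Z_i=(Z_i^1,\dots,Z_i^M)$ from $P_{Z|T_i}$. The expected and training losses of a model $w$ are
\[
L_i(w)=\E_{Z\sim P_{Z|T_i}}\ell(w,Z),\qquad
\hat L_i(w)=\frac1M\sum_{j=1}^M\ell(w,Z_i^j).
\]
Given a hyperparameter $u\in\mathcal U$, there is a prior $P=P(\cdot\,|u)$ on $\mathcal W$, and a fixed base-learner returns the posterior $Q_i=Q(\cdot\,|\mathbf Z_i,u)$. We write $\tilde L_i(u)=\E_{W\sim Q_i}L_i(W)$.

\subsection{Meta-learning}

The pairs $(T_i,\mathbf Z_i)$, $1\le i\le N$, are independent and identically distributed. The meta-generalization loss, the intermediate loss and the meta-training loss are
\[
\cL(u)=\E\,\tilde L_1(u),\qquad
\tilde\cL(u)=\frac1N\sum_{i=1}^N\tilde L_i(u),\qquad
\hat\cL(u)=\frac1N\sum_{i=1}^N\E_{W\sim Q_i}\hat L_i(W).
\]
Let $\cP$ be a hyper-prior and $\cQ$ a hyper-posterior on $\mathcal U$. The $\cQ$-averages of the three losses are denoted by $\cL(\cQ)$, $\tilde\cL(\cQ)$ and $\hat\cL(\cQ)$. The symbol $\E_{\cP P}$ averages over $U\sim\cP$ and $W\sim P(\cdot\,|U)$. The complexity terms are
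\[
\Ke=D(\cQ\|\cP),\qquad
\Kt=\frac1N\sum_{i=1}^N\E_{U\sim\cQ}D(Q_i\|P).
\]

\subsection{One draw for both levels}\label{sec:draw}

Fix the data and $\cQ$. Our bounds are trivial unless $\Ke$ and $\Kt$ are finite, so assume that they are. Draw $U\sim\cQ$, an independent uniform index $I\in\{1,\dots,N\}$, and then $W\sim Q(\cdot\,|\mathbf Z_I,U)$. We write $\av{\cdot}$ for the mean over this draw. Let $q=d\cQ/d\cP$ and $q_i=dQ_i/dP$, evaluated at $U$ and $(U,W)$. By definition,
\begin{equation}\label{eq:means}
\av{L_I(W)}=\tilde\cL(\cQ),\qquad
\langle\hat L_I(W)\rangle=\hat\cL(\cQ),\qquad
\av{\log q}=\Ke,\qquad
\av{\log q_I}=\Kt.
\end{equation}
For nonnegative functions $g$ and $h_i$, cancelling the densities gives
\begin{equation}\label{eq:cancel}
\av{\frac{g(U)}{q}}\le\E_{\cP}\,g,\qquad
\av{\frac{h_I(U,W)}{q\,q_I}}\le\frac1N\sum_{i=1}^N\E_{\cP P}\,h_i .
\end{equation}
Indeed, each left side is the right side with the integrals restricted to where the densities are positive.

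\section{The General Meta-Learning PAC-Bayes Bound}\label{sec:general}

In this section, we state the main theorem of \cite{rez}. The loss may be unbounded, and the priors may depend on the data.

\begin{theorem}[{\cite[Theorem 3.1]{rez}}]\label{thm:general}
Let $\Fe$ and $\Ft$ be convex functions on $\mathbb R^2$, let $\te,\ts>0$, and let $\delta\in(0,1)$. Define
\[
\Ue=\E_{\cP}\,e^{\te\Fe(\cL(U),\tilde\cL(U))},\qquad
\Upsilon_i=\E_{\cP P}\,e^{\ts\Ft(L_i(W),\hat L_i(W))},\qquad
Y=\Ue^{1/\te}\prod_{i=1}^N\Upsilon_i^{1/(N\ts)}.
\]
With probability at least $1-\delta$ over the data, every hyper-posterior $\cQ$ satisfies
\begin{equation}\label{eq:general}
\Fe\bigl(\cL(\cQ),\tilde\cL(\cQ)\bigr)+\Ft\bigl(\tilde\cL(\cQ),\hat\cL(\cQ)\bigr)
\le\Bigl(\frac1\te+\frac1\ts\Bigr)\Ke+\frac{\Kt}{\ts}+\log\frac{\E Y}{\delta}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

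The proof uses the convex function
\begin{equation}\label{eq:Phi}
\Phi(x,x',r,r')=\Fe(x)+\Ft(x')-\frac{\log r}{\te}-\frac{\log r'}{\ts},
\qquad x,x'\in\mathbb R^2,\quad r,r'>0.
\end{equation}
We evaluate it at a random point chosen so that $\Fe$ and $\Ft$ cancel. The mean of $\Phi$ is then the right side of \eqref{eq:general} with $Y$ in place of $\E Y/\delta$, and $\Phi$ at the mean is at least the left side.

The hypotheses are those of \cite{rez}. The parameters $\te,\ts$ must be nonzero for \eqref{eq:general} to be defined. Convexity in both arguments means joint convexity, which the original proof also uses, and separate convexity would not suffice. To see this, take one possible task, sample and hyperparameter, $\mathcal W=\{0,1\}$, $\ell(w,z)=w$, and $P=Q_i$ uniform. With $\Fe=0$, $\Ft(a,b)=-ab$, $\te=\ts=1$ and $\delta=0.9$, the left side of \eqref{eq:general} is $-1/4$, while the right side is $\log((1+e^{-1})/1.8)<-0.27$.

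\section{A New Classic Bound for Meta-Learning}\label{sec:new}

To obtain a single square root from \eqref{eq:general}, the proof in \cite{rez} overcomes two obstacles. First, the two convex terms must be merged into one, which takes a quadratic inequality. Second, $\Ue$ and $\Upsilon_i$ both depend on the data of task $i$. Separating them takes the Cauchy--Schwarz inequality and two more uses of Jensen's inequality.

Both obstacles disappear if task $i$ is left out of the environment-level term. For $N\ge2$, let
\begin{equation}\label{eq:G}
G_i(u,w)=\frac1{N-1}\sum_{k\ne i}\bigl(\cL(u)-\tilde L_k(u)\bigr)
+\frac1M\sum_{j=1}^M\bigl(L_i(w)-\ell(w,Z_i^j)\bigr).
\end{equation}
Every task is left out equally often, so $\av{G_I(U,W)}$ is exactly the meta-generalization gap. On the other hand, for fixed $(u,w)$ and given $T_i$, all $N-1+M$ summands are independent. The problem thus has the form of a single-task one.

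\begin{theorem}\label{thm:classic}
Let $\ell$ take values in $[0,1]$, let $\cP$ and $P$ be data-free, and let $N\ge2$. Fix $s,\delta\in(0,1)$. With probability at least $1-\delta$, every hyper-posterior $\cQ$ satisfies
\begin{equation}\label{eq:classic}
\bigl|\cL(\cQ)-\hat\cL(\cQ)\bigr|\le
\sqrt{\frac1{2s}\Bigl(\frac1{N-1}+\frac1M\Bigr)
\Bigl(\Ke+\Kt+\log\frac1{\delta\sqrt{1-s}}\Bigr)}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:classic}.
\end{proof}

\section{Re-obtaining Existing Results}\label{sec:re}

In this section, we recover the classic bound of \cite{rez} by choosing $s$.

\begin{corollary}
In the setting of Theorem~\ref{thm:classic}, let $M\ge2$. With probability at least $1-\delta$, every $\cQ$ satisfies
\begin{align}
\bigl|\cL(\cQ)-\hat\cL(\cQ)\bigr|
&\le\sqrt{\frac{(N-1)+M}{2(N-1)(M-1)}\Bigl(\Ke+\Kt+\log\frac{\sqrt M}{\delta}\Bigr)}\label{eq:ours}\\
&\le\sqrt{\frac{(N-1)+2(M-1)}{2(N-1)(M-1)}\Bigl(2\Ke+\Kt+\log\frac{M\sqrt N}{\delta}\Bigr)}.\label{eq:theirs}
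\end{align}
\end{corollary}
\begin{proof}
Take $s=1-1/M$ in \eqref{eq:classic}. Then use $M\le2(M-1)$, $\Ke\ge0$ and $\sqrt M<M\sqrt N$.
\end{proof}

The bound \eqref{eq:theirs} is \cite[Theorem 5.2]{rez}, and \eqref{eq:ours} is strictly smaller whenever it is finite. Similarly, $s=1/2$ and $1/(N-1)\le2/N$ give
\[
\bigl|\cL(\cQ)-\hat\cL(\cQ)\bigr|\le
\sqrt{\Bigl(\frac2N+\frac1M\Bigr)\Bigl(\Ke+\Kt+\log\frac{\sqrt2}{\delta}\Bigr)},
\]
which is \cite[Theorem E.2]{rez} with $\sqrt2$ in place of $2\sqrt2$. We do not claim an improvement over the bounds with two square roots in \cite{zak24}, whose task-level term divides $\Ke$ by $NM$. Table~\ref{tab} compares the proofs.

\begin{table}[ht]
\centering
\caption{Steps in each proof. A step repeated for every task is counted once. The original proof of the classic bound includes that of the general bound.}\label{tab}
\medskip
\begin{tabular}{lcccc}
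\toprule
&\multicolumn{2}{c}{General bound}&\multicolumn{2}{c}{Classic bound}\\
&\cite{rez}&Here&\cite{rez}&Here\\
\midrule
Jensen's inequality&3&1&5&1\\
Donsker--Varadhan lemma&2&0&2&0\\
Cancellation of densities \eqref{eq:cancel}&in the lemma&2&in the lemma&1\\
Chain rule for the KL divergence&1&0&1&0\\
Markov's inequality&1&1&1&1\\
Inequality merging two squares&--&--&1&0\\
Cauchy--Schwarz inequality&--&--&1&0\\
Exponential moment estimates&--&--&2&1\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

One draw of a hyperparameter, a task index and a model is enough to handle both levels of meta-learning. Under this draw, the general bound of \cite{rez} is Jensen's inequality combined with Markov's inequality. For the classic bound, omitting the drawn task from the environment-level average also removes the dependence between the levels, which shortens the proof and improves its constants.

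\appendix

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

We may assume $\E Y<\infty$. By Markov's inequality, $Y\le\E Y/\delta$ with probability at least $1-\delta$. Fix data in this event, which does not involve $\cQ$. The factors of $Y$ are positive, so they are all finite.

Given $\cQ$, draw $(I,U,W)$ as in Section~\ref{sec:draw}, and put
\[
X=\bigl(\cL(U),\tilde\cL(U)\bigr),\qquad
X'=\bigl(L_I(W),\hat L_I(W)\bigr),\qquad
R=\frac{e^{\te\Fe(X)}}{q\,\Ue},\qquad
R'=\frac{e^{\ts\Ft(X')}}{q\,q_I\Upsilon_I}.
\]
By \eqref{eq:cancel}, the positive variables $R$ and $R'$ have mean at most $1$. In particular, they and $\Fe(X),\Ft(X')$ are almost surely finite. Jensen's inequality for the function $\Phi$ in \eqref{eq:Phi} now gives
\begin{align*}
\Fe(\av X)+\Ft(\av{X'})
&\le\Phi\bigl(\av X,\av{X'},\av R,\av{R'}\bigr)
\le\av{\Phi(X,X',R,R')}\\
&=\av{\frac{\log(q\,\Ue)}{\te}+\frac{\log(q\,q_I\Upsilon_I)}{\ts}}
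=\frac{\Ke}{\te}+\frac{\Ke+\Kt}{\ts}+\log Y.
\end{align*}
By \eqref{eq:means}, the first expression is the left side of \eqref{eq:general}. Since $Y\le\E Y/\delta$, the last is at most its right side. \qed

\section{Proof of Theorem~\ref{thm:classic}}\label{app:classic}

Put $v=1/(N-1)+1/M$ and $c=2s/v$. Fix $i,u,w$ and condition on $T_i$. The summands of $G_i=G_i(u,w)$ in \eqref{eq:G} are then independent and centered. With their weights, $N-1$ of them lie in intervals of length $1/(N-1)$, and $M$ of them lie in intervals of length $1/M$. The squared lengths add up to $v$. Applying Hoeffding's lemma and averaging over $T_i$, we obtain $\E e^{tG_i}\le e^{t^2v/8}$ for all real $t$.

We pass to the square by the usual Gaussian integral (see \cite[Theorem 2.6]{wainwright}). If $\xi$ is an independent standard normal variable, then
\[
\E e^{cG_i^2}=\E_\xi\,\E e^{\sqrt{2c}\,\xi G_i}\le\E_\xi\,e^{s\xi^2/2}=\frac1{\sqrt{1-s}}.
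\]
Let $S=\frac1N\sum_i\E_{\cP P}\,e^{cG_i^2}$. The priors are data-free, so Tonelli's theorem gives $\E S\le1/\sqrt{1-s}$. By Markov's inequality, $S\le1/(\delta\sqrt{1-s})$ with probability at least $1-\delta$.

Fix data in this event. Given $\cQ$, draw $(I,U,W)$ as in Section~\ref{sec:draw}, and put $G=G_I(U,W)$. Each index $k$ differs from $I$ with probability $(N-1)/N$, so \eqref{eq:means} gives
\[
\av G=\bigl(\cL(\cQ)-\tilde\cL(\cQ)\bigr)+\bigl(\tilde\cL(\cQ)-\hat\cL(\cQ)\bigr)=\cL(\cQ)-\hat\cL(\cQ).
\]
By \eqref{eq:cancel}, the variable $R=e^{cG^2}/(q\,q_IS)$ has mean at most $1$. Jensen's inequality for $(x,r)\mapsto cx^2-\log r$ yields
\[
c\av G^2\le c\av G^2-\log\av R\le\av{cG^2-\log R}=\Ke+\Kt+\log S.
\]
Inserting the bound on $S$, dividing by $c$ and taking square roots proves \eqref{eq:classic}. \qed

\section{General Lemmas}

For reference, we state the three textbook inequalities used above. Theorem~\ref{thm:general} needs only the first two.

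\begin{lemma}[Markov]
If $Y\ge0$ has finite mean and $\delta\in(0,1)$, then $Y\le\E Y/\delta$ with probability at least $1-\delta$.
\end{lemma}

\begin{lemma}[{Jensen; see \cite[Section 10.2]{dudley}}]
Let $\Phi:\mathbb R^d\to(-\infty,+\infty]$ be convex and Borel measurable. If $V$ is a random vector such that $V$ and $\Phi(V)$ are integrable, then $\Phi(\av V)\le\av{\Phi(V)}$, where $\av{\cdot}$ denotes the mean.
\end{lemma}

\begin{lemma}[Hoeffding \cite{hoeffding}]
If $V$ has mean zero and takes values in an interval of length $b$, then $\E e^{tV}\le e^{t^2b^2/8}$ for all real $t$.
\end{lemma}

\end{document}
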